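# INTEGRAL MEANS OF NONEXPANSIVE SEMIGROUPS, DISPLACEMENT ESTIMATES AND UNIFORM NORMAL STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid methods for a nonexpansive semigroup $\{T(t)\}$ control the distance from a point $x$ to its integral mean $T_sx=\frac1s\int_0^sT(t)x\,dt$. We ask whether this distance bounds $\max_{h\le s}\|x-T(h)x\|$ up to a constant depending only on the space. We prove that it does in every Banach space with uniform normal structure. Conversely, if nonconvex domains are admitted, a reflexive space $X$ has uniform normal structure as soon as the estimate holds for Cesàro means of nonexpansive mappings in $X$, or for integral means of nonexpansive semigroups in $X^3$ with the maximum norm. In the last statement $X^3$ cannot be replaced by $X$.

2020 Mathematics Subject Classification: 47H20, 47H09, 46B20.

Key words and phrases: nonexpansive semigroup, integral mean, approximate fixed point, uniform normal structure.

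## 1. Introduction

In all that follows $X$ is a real Banach space, $C$ is a nonempty subset of $X$, and $\{T(t):t\ge0\}$ is a nonexpansive semigroup on $C$ with common fixed point set $\mathcal F$. The set $C$ is assumed convex only where this is stated. We put
$$T_sx=\frac1s\int_0^sT(t)x\,dt,\qquad s>0,\ x\in C.$$
Our question is whether there is a constant $K$, depending only on $X$, such that
$$\max_{0\le h\le s}\|x-T(h)x\|\le K\,\|x-T_sx\|. \tag{1}$$
For a single nonexpansive mapping $S:C\to C$ the corresponding estimate is
$$\max_{0\le j\le n}\|x-S^jx\|\le K\,\|x-S_nx\|,\qquad S_nx=\frac1{n+1}\sum_{j=0}^nS^jx. \tag{2}$$

The question comes from the convergence proof for the hybrid method of Thuy and Muu [19]. That proof, like many others for iterations with integral means, needs the implication
$$\|x_n-T_{s_n}x_n\|\to0\quad\Longrightarrow\quad\|x_n-T(h)x_n\|\to0\ \text{ for all }h>0. \tag{3}$$
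It is obtained there from the inequality
$$\|x-T(h)x\|\le2\|x-T_sx\|+\|T_sx-T(h)T_sx\| \tag{4}$$
and a lemma of Shimizu and Takahashi [12]: in a Hilbert space, the last term tends to zero as $s\to\infty$, uniformly on a bounded closed convex $C$. Estimate (1) says that the last term can be dropped at the price of a larger constant.

The approach through (4) extends to uniformly convex spaces by the method of Bruck [2]; see [13], and [4] for rates. It breaks down already in a three-dimensional normed space (Example 4.5). Outside uniformly convex spaces, the closest results known to us are qualitative. The condition $\liminf_{s\to\infty}\|x-T_sx\|=0$ implies $x\in\mathcal F$ when $C$ is compact and convex [17]. Related characterizations of $\mathcal F$, in particular under Opial's condition, are given in [14], [16]. Suzuki [15] showed that this implication is false in general Banach spaces. The quantitative results of [8] concern convex combinations of two members of the semigroup, and use a modulus of equicontinuity. For the linear translation group, estimates like (1) belong to the strong converse inequalities of approximation theory [3]. We have not found (1) in the literature on nonlinear semigroups.

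In this article we prove (1) and (2) in every space with uniform normal structure. This class contains the uniformly convex, the uniformly smooth and the finite-dimensional spaces. Neither boundedness of orbits nor existence of fixed points is assumed, and $s$ is arbitrary. We then show that, for arbitrary domains, the finite-set form of uniform normal structure is equivalent to (2) in $X$, to (1) in $X^3$, and to (3) in $X^4$.

Section 2 contains definitions and auxiliary results. The estimates and their converse are proved in Section 3. Section 4 gives better constants in Hilbert spaces, two applications and three examples.

## 2. Preliminaries

A *nonexpansive semigroup* on $C$ is a family of nonexpansive mappings $T(t):C\to C$, $t\ge0$, such that $T(0)=I$, $T(t+t')=T(t)T(t')$, and every orbit $T(\cdot)x$ is continuous. Products of spaces always carry the maximum norm.

For a nonempty bounded set $F\subset X$ let
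$$\operatorname{rad}F=\inf_{y\in\operatorname{conv}F}\ \sup_{x\in F}\|x-y\|.$$
The space $X$ has *uniform normal structure* if $\sup\{\operatorname{rad}F:\operatorname{diam}F\le1\}<1$. Such spaces are reflexive, and they include all uniformly convex and all uniformly smooth spaces (see [5], [11]). We use the coefficient
$$\nu(X)=\sup\{\operatorname{rad}F:\ F\subset X\text{ finite},\ \operatorname{diam}F\le1\}\le1.$$
If $X$ is reflexive, weak compactness shows that the word "finite" can be omitted (cf. [1]). Hence *$X$ has uniform normal structure if and only if it is reflexive and $\nu(X)<1$.* If $\dim X=n$, Helly's theorem gives $\nu(X)\le n/(n+1)$.

**Lemma 2.1.** *If a random vector $\xi$ takes its values in a compact subset of $X$ of diameter at most $D$, then*
$$\mathbb E\|\xi-\mathbb E\xi\|\le\Big(1-\frac{1-\nu(X)}4\Big)D.$$

*Proof.* By scaling and approximation we may assume that $D=1$ and that $\xi$ takes finitely many values $x_i$, with probabilities $\lambda_i$. Let $\bar x=\mathbb E\xi$ and $\varepsilon>1-\mathbb E\|\xi-\bar x\|$. Choose $f_i\in X^*$ with $\|f_i\|\le1$ and $f_i(x_i-\bar x)=\|x_i-\bar x\|$.

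The numbers $g_{ij}=1-f_i(x_i-x_j)$ are nonnegative, and $\sum_{i,j}\lambda_i\lambda_jg_{ij}<\varepsilon$. Therefore the set $G=\{j:\sum_i\lambda_ig_{ij}\le2\varepsilon\}$ has probability at least $1/2$. There is a convex combination $y=\sum_{j\in G}c_jx_j$ with $\|x_i-y\|\le\nu(X)$ for all $i\in G$. Then
$$\frac{1-\nu(X)}2\le\sum_{i\in G}\lambda_i(1-\|x_i-y\|)\le\sum_{i,j\in G}\lambda_ic_jg_{ij}\le2\varepsilon.\qquad\square$$

**Lemma 2.2.** *For every $k\ge1$ one has $\nu(X^k)\le1-(1-\nu(X))/k$.*

*Proof.* Let $F\subset X^k$ be finite, with diameter at most one. For each $l\le k$ choose a point of $\operatorname{conv}F$ whose $l$th coordinate is within $\nu(X)$ of the $l$th coordinate of every point of $F$. The average of these $k$ points gives the bound. $\square$

The next two lemmas collect known results.

**Lemma 2.3.** (Dvoretzky, Pisier; see [9, Chapter 9].)

(i) *An infinite-dimensional Banach space contains $(1+\delta)$-isomorphic copies of $\ell_2^n$ for all $n$ and all $\delta>0$.*

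(ii) *Either $X$ contains $(1+\delta)$-isomorphic copies of $\ell_1^n$ for all $n$ and all $\delta>0$, or there are $c>0$ and $q>1$ such that $\mathbb E\|\xi_1+\dots+\xi_N\|\le cN^{1/q}$ for all independent, finitely valued, mean zero random vectors $\xi_i$ in the unit ball of $X$.*

**Lemma 2.4.** (i) ([10]) *A commuting family of nonexpansive self-mappings of a nonempty bounded closed convex set in a space with uniform normal structure has a common fixed point.*

(ii) ([18]) *Let the norm of $X$ be uniformly Gâteaux differentiable, with duality mapping $J$. Let $C$ be closed and convex, $\{x_n\}\subset C$ bounded, and $\operatorname{LIM}$ a Banach limit. If $p$ minimizes $y\mapsto\operatorname{LIM}\|x_n-y\|^2$ over $C$, then $\operatorname{LIM}\langle y-p,J(x_n-p)\rangle\le0$ for all $y\in C$.*

Our counterexamples will be built from curves. For a curve $y$ and a fixed $h>0$ write $\Delta y(t)=y(t+h)-y(t)$, and let $\dot y$ denote the right derivative. By convexity of the norm,
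$$\|y(t)+\sigma\dot y(t)\|\le\|y(t)\|\ \text{ for some }\sigma>0\quad\Longrightarrow\quad\frac{d^+}{dt}\|y(t)\|\le0. \tag{5}$$
A continuous curve $u:[0,\infty)\to X$ is called *nonexpansive* if $\|\Delta u\|$ is nonincreasing for every $h>0$. In that case the formula $T(s)u(t)=u(t+s)$ defines a nonexpansive semigroup on the range of $u$.

The last lemma provides a nonexpansive curve most of whose points are at almost equal distances from one another.

**Lemma 2.5.** *Let $\dim X=\infty$, $0<\rho<\rho'$ and $L>0$. There are $\kappa\in(0,1)$, $\eta>0$ and a curve $w:[0,\infty)\to X$, smooth on $[0,1]$ and constant on $[1,\infty)$, such that*

(i) $\kappa^{-1}\min\{\rho,L|t-t'|\}\le\|w(t)-w(t')\|\le\rho'$ *for $t,t'\in[0,1]$;*

(ii) $\|\Delta w(t)+\sigma\Delta\dot w(t)\|\le\|\Delta w(t)\|$ *for $h>0$, $0\le t<1$ and $0\le\sigma\le\eta(1-t)$.*

*In particular, $w$ is nonexpansive.*

*Proof.* Choose $c,\delta,\gamma>0$ such that $\sqrt2c<\rho'$ and
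$$\rho_1:=\sqrt2\,c\,e^{-\delta}\big(1-e^{-\gamma\rho^2/L^2}\big)^{1/2}>\rho.$$
We first work in $L^2(\mathbb R)$, with norm $|\cdot|$. Let $\varphi$ be the function $\zeta\mapsto e^{-2\gamma\zeta^2}$ divided by its norm, and let $v(t)=ce^{-\delta t}\varphi(\cdot-t)$. This curve is smooth, and
$$|v(t')-v(t)|^2=c^2\big(e^{-2\delta t}+e^{-2\delta t'}-2e^{-\delta(t+t')-\gamma(t'-t)^2}\big). \tag{6}$$
For $t,t'\in[0,1]$ the right side lies between $2c^2e^{-2\delta}(1-e^{-\gamma(t'-t)^2})$ and $2c^2$. Since $\zeta\mapsto1-e^{-\zeta}$ is concave and increasing,
$$\frac{\rho_1}\rho\min\{\rho,L|t-t'|\}\le|v(t')-v(t)|\le\sqrt2c. \tag{7}$$

The quotients
$$A=\frac{v(t')-v(t)}{t'-t},\qquad B=\frac{\dot v(t')-\dot v(t)}{t'-t}$$
extend continuously to the compact triangle $0\le t\le t'\le1$. By (7), $A$ does not vanish there. Applying $\partial_t+\partial_{t'}$ to (6) gives $\langle A,B\rangle=-\delta|A|^2<0$. Applying $\partial_t$ gives, for $h=t'-t>0$,
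$$h\langle A,\dot v(t)\rangle=c^2e^{-2\delta t}\big[\delta(1-e^{-\delta h-\gamma h^2})+2\gamma h\,e^{-\delta h-\gamma h^2}\big]>0.$$
On the diagonal, $\langle A,\dot v(t)\rangle=|A|^2>0$. By compactness there is $\eta>0$ such that, on the whole triangle,
$$|A+\eta B|<|A|,\qquad|A-\eta\dot v(t)|<|A|. \tag{8}$$

The vectors in (8) range over a compact set $Z$. Compose a suitable finite-rank orthogonal projection with an embedding from Lemma 2.3(i). This yields a bounded linear map $U:L^2(\mathbb R)\to X$ for which $\sup_{z\in Z}\big|\|Uz\|-|z|\big|$ is as small as we wish. We choose $U$ so that (8) remains true for the images under $U$, and so that (7) gives (i), with some $\kappa<1$, for
$$w(t)=Uv(\min\{t,1\}).$$

If $t+h<1$, then $\Delta w=hUA$ and $\Delta\dot w=hUB$. If $t<1\le t+h$, then $\Delta w=(1-t)UA(t,1)$ and $\Delta\dot w=-U\dot v(t)$. In both cases (ii) follows from (8) and convexity of the norm. The last assertion follows from (ii) and (5). $\square$

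## 3. Main Results

**Theorem 3.1.** *Suppose that $\nu(X)<1$. Then (1) and (2) hold with*
$$K=\frac{24}{1-\nu(X)}$$
*for every nonexpansive semigroup and every nonexpansive self-mapping of any set $C\subset X$, and for all $x\in C$, $s>0$ and $n\ge1$.*

*Proof.* We treat both cases together. For (1), let $\Lambda=[0,s]$ and $u(t)=T(t)x$. For (2), let $s=n$, $\Lambda=\{0,\dots,n\}$ and $u(t)=S^tx$. Let $P$ be the uniform probability on $\Lambda$, and put
$$m=\int_\Lambda u\,dP,\qquad r=\|x-m\|,\qquad d(t)=\|u(t)-x\|,\qquad D=\max_\Lambda d.$$
By nonexpansiveness,
$$\|u(t)-u(t')\|\le d(|t-t'|)\le D\qquad(t,t'\in\Lambda). \tag{9}$$

As in Kirk's argument for exact fixed points [7], we consider a time $h$ with $d(h)=D$. Let
$$\ell=\max\{h,s-h\},\qquad\Lambda_0=\Lambda\cap[0,\ell],\qquad\theta=P(\Lambda_0)\ge\tfrac12.$$
The map $t\mapsto|t-h|$ carries one of the sets $\Lambda\cap[0,h]$ and $\Lambda\cap[h,s]$ onto $\Lambda_0$, preserving the measure. Hence (9) gives
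$$D\le r+\int_\Lambda\|u(h)-u(t)\|\,dP(t)\le r+\int_{\Lambda_0}d\,dP+(1-\theta)D,$$
that is,
$$\int_{\Lambda_0}(D-d)\,dP\le r. \tag{10}$$

Now put
$$m_0=\frac1\theta\int_{\Lambda_0}u\,dP,\qquad M=\frac1\theta\int_{\Lambda_0}\|u-m_0\|\,dP.$$
By (9),
$$d(t)\le r+\|u(t)-m\|\le r+\theta\|u(t)-m_0\|+(1-\theta)D.$$
Inserting this in (10), we get $\theta^2(D-M)\le(1+\theta)r$. Since $\theta\ge1/2$,
$$M\ge D-6r. \tag{11}$$
So far no assumption on $X$ has been used. Lemma 2.1 gives $D-M\ge(1-\nu(X))D/4$, and the theorem follows. $\square$

Since $d(t+t')\le d(t)+d(t')$, Theorem 3.1 gives (3) whenever $\nu(X)<1$ and $\inf_ns_n>0$.

We turn to the converse. We say that (1) or (2) *holds in a space* if it holds with one constant $K$ for all subsets $C$ of that space and all admissible data.

**Theorem 3.2.** *For a Banach space $X$ the following statements are equivalent.*

(a) $\nu(X)<1$.

(b) *Estimate (2) holds in $X$.*

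(c) *For every $k\ge1$, estimate (1) holds in $X^k$.*

(d) *Estimate (1) holds in $X^3$.*

(e) *There are positive numbers $s_n$ such that (3) is true for every nonexpansive semigroup on a bounded closed subset of $X^4$ and every sequence $\{x_n\}$ in that subset.*

*If $X$ is reflexive, each of them is equivalent to uniform normal structure.*

*Proof.* By Theorem 3.1 and Lemma 2.2, (a) implies all the other statements, and clearly (c) implies (d). Assume now that $\nu(X)=1$. We show in five steps that (b), (d) and (e) fail. Fix $\varepsilon\in(0,1/2)$.

**Step 1.** We claim that there are $N\ge2$ and $x_1,\dots,x_N\in X$ such that
$$\min_j\|x_j\|=1>\max_{i,j}\|x_i-x_j\|,\qquad\Big\|\frac1N\sum_jx_j\Big\|\le\varepsilon, \tag{12}$$
$$\|x_k-x_l\|<\|x_i-x_j\|\quad\text{whenever }i<\min\{j,k,l\}. \tag{13}$$

Suppose that the first alternative of Lemma 2.3(ii) holds. In $\ell_1^{N+1}$, with basis $e_0,\dots,e_N$, put $\lambda_j=1+3^{-j}/N$ and
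$$x_j=\lambda_je_j-\frac1N\sum_{i=1}^N\lambda_ie_i+\frac4Ne_0,\qquad1\le j\le N. \tag{14}$$
Then $\|x_j\|\ge2+2/N$, and $\|x_i-x_j\|=\lambda_i+\lambda_j<2+1/N$ for $i\ne j$. Condition (13) holds because $2\cdot3^{-i-1}<3^{-i}$. The mean of the $x_j$ has norm $4/N$. Take $N$ large, embed these points in $X$ with sufficiently small distortion, and divide by $\min_j\|x_j\|$. This proves the claim in the first case.

Suppose that the second alternative holds. Given $N$, put $\delta=1/(4N^2)$. Choose a finite set $F$ with $\operatorname{diam}F\le1$ and $\operatorname{rad}F>1-\delta/(2N^2)$. By the minimax theorem there is an $F$-valued random vector $\xi$ with $\mathbb E\|\xi-y\|\ge\operatorname{rad}F$ for all $y\in\operatorname{conv}F$. After a translation, $\mathbb E\xi=0$. Then $F$ lies in the unit ball and $1-\mathbb E\|\xi\|<\delta/(2N^2)$.

For $y\in F$ let $f_y$ be a functional of norm one with $f_y(y)=\|y\|$. Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. The $N^2$ random variables
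$$1-f_{\xi_i}(\xi_i),\qquad1-f_{\xi_i}(\xi_i-\xi_j)\quad(i\ne j)$$
are nonnegative and have expectation $1-\mathbb E\|\xi\|$. So with probability greater than $1/2$ they are all at most $\delta$. With probability at least $1/2$ we also have $\|\sum_i\xi_i\|\le2cN^{1/q}$. Hence there are $y_1,\dots,y_N\in F$, with mean $\bar y$, and functionals $f_i$ of norm one such that
$$f_i(y_i)\ge1-\delta,\qquad|f_i(y_j)|\le\delta\ \ (i\ne j),\qquad\|\bar y\|\le2cN^{1/q-1}.$$

Put $\lambda_j=1-j/N^2$ and $x_j=\lambda_jy_j+\bar y$. Then
$$\|x_j\|\ge f_j(x_j)\ge\lambda_j+\frac1N-2\delta\ge1-2\delta>\lambda_1.$$
For $i<j$ we have
$$\lambda_{i+1}<\lambda_i-2\delta\le f_i(x_i-x_j)\le\|x_i-x_j\|\le\lambda_j\|y_i-y_j\|+(\lambda_i-\lambda_j)\|y_i\|\le\lambda_i.$$
This gives (13). The mean of the $x_j$ has norm at most $2\|\bar y\|+1/N$. Taking $N$ large and dividing by $\min_j\|x_j\|\ge1/2$, we obtain (12).

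**Step 2.** We show that (b) fails. Put $x_0=0$, $Sx_j=x_{j+1}$ for $0\le j<N$, and $Sx_N=x_N$. By (12) and (13), $S$ is nonexpansive on $\{x_0,\dots,x_N\}$. However, $\|x_0-Sx_0\|\ge1$ and $\|x_0-S_Nx_0\|\le\varepsilon$, where $\varepsilon$ is arbitrarily small.

**Step 3.** We join the points $x_j$ by a path that stays away from the origin, and dominate this path by a nonexpansive curve.

Choose $\rho\in[1-\varepsilon,1)$ with $\rho\ge\max_{i,j}\|x_i-x_j\|$. The set
$$Q=\operatorname{conv}\{x_1,\dots,x_N\}\times[1-\rho,1]\subset X\times\mathbb R$$
has diameter at most $\rho$ and contains a point of norm at most $\varepsilon$. So its points have norm at most $2$.

Let $p:[0,1]\to Q$ be a continuous piecewise affine path of the following kind. It rests at each point $(x_j,1-\rho)$ in turn for a time $\tau=(1-\varepsilon)/N$, the first rest being the interval $[0,\tau]$. Between rests it follows the segments
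$$(x_j,1-\rho)\to(x_j,1)\to(x_{j+1},1)\to(x_{j+1},1-\rho).$$
These transitions take a total time $\varepsilon$. Put $p(t)=p(1)$ for $t>1$. Then
$$1\le\|p(t)\|\le2\quad(t\ge0),\qquad\Big\|\int_0^1p(t)\,dt\Big\|\le3\varepsilon. \tag{15}$$

Let $L$ be a Lipschitz constant of $p$, and fix $\rho'\in(\rho,1)$. Since $\nu(X)=1$, the space $X$ is infinite-dimensional. Take $w,\kappa,\eta$ from Lemma 2.5, and let $L'$ be a Lipschitz constant of $w$. After a translation, $\int_0^1w(t)\,dt=0$, and so $\|w(0)\|\le1$. For all $t\ge0$ and $h>0$, Lemma 2.5(i) gives
$$\|\Delta p(t)\|\le\kappa\|\Delta w(t)\|. \tag{16}$$

Put $c_0=\min\{\rho,L\tau/2\}$ and
$$t_1=\min\Big\{\varepsilon,\ \frac\tau2,\ \frac\eta2,\ \frac1{2L'},\ \frac{(1-\kappa)c_0}L\Big\},\qquad t_2=\frac{1-\rho'}4\,t_1.$$
For $0\le t<t_1$, $h>0$ and $0\le\sigma\le t_1$ we claim that
$$\|\Delta p+\sigma\Delta\dot p\|\le\|\Delta w\|,\qquad\|\Delta w+\sigma\Delta\dot w\|\le\|\Delta w\|. \tag{17}$$
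The second inequality is Lemma 2.5(ii). In the first, the left side vanishes if $t+h<\tau$. If $t+h\ge\tau$, then $\|\Delta w\|\ge c_0$ and $\|\Delta\dot p\|\le L$, so the inequality follows from (16) and the choice of $t_1$.

**Step 4.** We modify the curve $(p,w)$ on $[0,t_1]$ so that it starts at the origin and remains nonexpansive. Define
$$\alpha_i(t)=(1-t/t_i)_+^2,\qquad u_1=p-\alpha_1p(0),\qquad u_2=w-\alpha_2w(0).$$
The curve $u=(u_1,u_2)$ satisfies $u(0)=0$. It lies in $X\times\mathbb R\times X$, which embeds linearly and isometrically in $X^3$.

Fix $h>0$. We first check that
$$\|\Delta u(t)\|\ge\|\Delta w(t)\|\qquad(t\ge0). \tag{18}$$
There are three cases.

- If $t\ge t_2$, then $\Delta u_2=\Delta w$.
- If $t<t_2$ and $t+h\ge t_1$, then $\|u_1(t+h)\|\ge1$, while $\|u_1(t)\|=(1-\alpha_1(t))\|p(0)\|\le4t_2/t_1=1-\rho'$. Hence $\|\Delta u_1\|\ge\rho'\ge\|\Delta w\|$.
- If $t<t_2$ and $t+h<t_1$, then $\|\Delta u_1\|\ge\alpha_1(t)-\alpha_1(t+h)\ge h/(2t_1)\ge L'h\ge\|\Delta w\|$.

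Next we show that $\|\Delta u\|$ is nonincreasing. On $[t_1,\infty)$ it equals $\|\Delta w\|$ by (16), and $w$ is nonexpansive. Let $t<t_1$ and $i\in\{1,2\}$. There is $\sigma_i\in(0,t_1]$ such that
$$\Delta\alpha_i(t)+\sigma_i\Delta\dot\alpha_i(t)=0.$$
Indeed, any $\sigma_i$ will do if $t\ge t_i$, and otherwise we take
$$\sigma_i=\tfrac12\big[(t_i-t)+(t_i-t-h)_+\big].$$
With this choice the terms containing $\alpha_i$ cancel, so (17) and (18) give
$$\|\Delta u_i+\sigma_i\Delta\dot u_i\|\le\|\Delta w\|\le\|\Delta u\|.$$
By (5), $\|\Delta u_i\|$ has a nonpositive right derivative at $t$ whenever $\|\Delta u_i(t)\|=\|\Delta u(t)\|$. Thus the continuous function $\|\Delta u\|=\max_i\|\Delta u_i\|$ has a nonpositive right derivative on $[0,t_1)$. Hence $u$ is nonexpansive.

Consider the semigroup defined by $u$ on the compact set $u([0,1])$, and let $x=u(0)=0$. From (15) and $t_2\le t_1\le\varepsilon$ we get
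$$\|x-T_1x\|\le5\varepsilon,\qquad\|x-T(h)x\|\ge1\quad\text{for all }h\ge\varepsilon. \tag{19}$$
Since $\varepsilon$ is arbitrary, (d) fails.

**Step 5.** We show that (e) fails. Given $s_n>0$, choose $\varepsilon_n\to0$ with $\varepsilon_ns_n\to0$. Let $u^n$ be the curve of Step 4 for $\varepsilon_n$, and note that $\|u^n(t)\|\le4$. Take a bounded sequence $z_n\in X$ with $\|z_n-z_m\|\ge8$ for $n\ne m$. On the bounded closed set $\bigcup_nu^n([0,1])\times\{z_n\}\subset X^4$ define
$$T(h)(u^n(t),z_n)=(u^n(t+h/s_n),z_n).$$
The distance between points of two different pieces is always $\|z_n-z_m\|$, so this semigroup is nonexpansive. By (19), the points $x_n=(0,z_n)$ satisfy $\|x_n-T_{s_n}x_n\|\le5\varepsilon_n$. On the other hand, $\|x_n-T(h)x_n\|\ge1$ as soon as $\varepsilon_ns_n\le h$. This contradicts (3) and completes the proof. $\square$

**Remark 3.3.** For mappings, the order $1/(1-\nu(X))$ in Theorem 3.1 cannot be improved in general. Applying Step 2 to the points (14) shows that the best constant in (2) for $\ell_1^n$ is at least $n/2$, while $1/(1-\nu(\ell_1^n))\le n+1$.

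## 4. Special Cases and Illustrative Examples

In the Hilbert space setting of [19], the remainder in (4) can be removed with almost no loss in the factor $2$ when $h/s$ is small.

**Proposition 4.1.** *If $X$ is a Hilbert space and $0\le h\le s$, then*
$$\|x-T(h)x\|\le\min\Big\{2+\sqrt2,\ \ 2+\frac{6\min\{h,s-h\}}s\Big\}\,\|x-T_sx\|.$$

*Proof.* Rescale time so that $s=1$, and keep the notation $u,m,r,d,D$ of Theorem 3.1. For every $y\in X$,
$$\int_0^1\|u(t)-y\|^2dt=\|y-m\|^2+V,\qquad V=\frac12\int_0^1\!\!\int_0^1\|u(t)-u(t')\|^2dt\,dt'.$$
By (9), $V\le\int_0^1(1-t)d(t)^2dt$. Taking $y=x$, we get $\int_0^1t\,d(t)^2dt\le r^2$. Let $\Phi(t)=\int_0^td^2$. Since $\Phi(t)\le D^2t$,
$$\Phi(1)^2=2\int_0^1\Phi(t)d(t)^2dt\le2D^2r^2.$$
Subtracting the identities for $y=u(h)$ and $y=x$, and using (9), we obtain
$$\|u(h)-m\|^2-r^2\le\Phi(h)+\Phi(1-h)-\Phi(1)\le\Phi(k),\qquad k=\min\{h,1-h\}.$$
When $d(h)=D$, this gives $(D-r)^2\le r^2+\sqrt2Dr$, so $D\le(2+\sqrt2)r$. In particular $D^2\le12r^2$. For arbitrary $h$ it follows that
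$$d(h)\le r+\sqrt{r^2+kD^2}\le(2+6k)r.\qquad\square$$

The factor $2$ is attained at $h=s$ by translations. It is also attained whenever $s/h$ is an even integer, by the plane rotations through the angles $\pi t/h$.

In an arbitrary Banach space a weaker estimate survives for Lipschitz orbits.

**Corollary 4.2.** *If $\|x-T(t)x\|\le Lt$ for all $t\ge0$, where $L>0$, then*
$$\max_{0\le h\le s}\|x-T(h)x\|^2\le2Ls\,\|x-T_sx\|.$$
*Equality holds for translations with speed $L$.*

*Proof.* In the proof of Theorem 3.1 we have $\ell\ge h\ge D/L$. So (10) gives $r\ge\frac1s\int_0^{D/L}(D-Lt)\,dt=D^2/(2Ls)$. $\square$

The next result gives the criterion of [17] without any compactness or boundedness assumption.

**Corollary 4.3.** *Let $X$ have uniform normal structure, and let $K$ be as in Theorem 3.1. Then, for every $x\in C$,*
$$\sup_{h\ge0}\|x-T(h)x\|\le K\liminf_{s\to\infty}\|x-T_sx\|.$$
*In particular, $x\in\mathcal F$ if and only if this lower limit is zero. If $C$ is closed and convex and $\mathcal F=\emptyset$, then $\|T_sx\|\to\infty$ as $s\to\infty$ for every $x\in C$.*

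*Proof.* The inequality is immediate from (1). Let $C$ be closed and convex, and suppose that $\|T_sx\|\not\to\infty$. Then the orbit of $x$ is bounded. For large $R$, the set $\{y\in C:\limsup_{t\to\infty}\|T(t)x-y\|\le R\}$ is nonempty, bounded, closed, convex and invariant. By Lemma 2.4(i) it meets $\mathcal F$. $\square$

For uniformly convex spaces and $s_n\to\infty$, convergence theorems of the following type are due to Shioji and Takahashi [13]. The version below covers every uniformly smooth space.

**Corollary 4.4.** *Let $X$ have uniform normal structure and a uniformly Gâteaux differentiable norm. Let $C$ be closed and convex, $\mathcal F\ne\emptyset$ and $z\in C$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\inf_ns_n>0$, then the points $x_n\in C$ defined by*
$$x_n=\alpha_nz+(1-\alpha_n)T_{s_n}x_n$$
*converge strongly to a point of $\mathcal F$.*

*Proof.* Once (3) is available, the argument is the usual one (cf. [18]). The points $x_n$ exist by the contraction principle. For $q\in\mathcal F$, nonexpansiveness of $T_{s_n}$ gives
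$$\|x_n-q\|^2\le\langle z-q,J(x_n-q)\rangle. \tag{20}$$
Thus $\{x_n\}$ is bounded and $\|x_n-T_{s_n}x_n\|\to0$. By Theorem 3.1, $\|x_n-T(h)x_n\|\to0$ for every $h$.

Along any given subsequence, the minimizers of $y\mapsto\operatorname{LIM}\|x_n-y\|^2$ over $C$ therefore form a nonempty bounded closed convex invariant set. By Lemma 2.4(i) this set contains some $p\in\mathcal F$. By Lemma 2.4(ii) and (20), a further subsequence converges to $p$.

If $p$ and $p'$ are two such limits, (20) gives $\|p-p'\|^2\le\langle z-p',J(p-p')\rangle$, and the same with $p$ and $p'$ interchanged. Adding, we get $2\|p-p'\|^2\le\|p-p'\|^2$, so $p=p'$. $\square$

Our first example shows that Theorem 3.1 applies where the remainder in (4) does not tend to zero.

**Example 4.5.** On the three-dimensional space $\mathbb C\times\mathbb R$ let
$$T(t)(z,\zeta)=\big(e^{it}z,\ e^{-t}\zeta+(1-e^{-t})|z|\big).$$
This is a nonexpansive semigroup that leaves the unit ball invariant. For $x=(1,1)$ we have $T_sx\to(0,1)$ as $s\to\infty$. Hence $\|T_sx-T(h)T_sx\|\to1-e^{-h}>0$.

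The second example shows that $X^3$ cannot be replaced by $X$ in Theorem 3.2.

**Example 4.6.** Let $X$ be $\ell_2$ with James's norm $\|y\|=\max\{\|y\|_2/\sqrt2,\|y\|_\infty\}$ (see [6]). The sets $\{e_1,\dots,e_N\}$ show that $\nu(X)=1$, so (2) fails in $X$. *Nevertheless, (1) holds in $X$ with $K=4800$.*

To see this, use the notation of Theorem 3.1 and scale so that $D=1$. We must show that $r\ge1/4800$, and we may assume that $r<1/72$. Equip $[0,\ell]$ with the uniform probability, and put
$$y(t)=u(t)-m_0,\qquad g(t)=\|y(t)\|_2^2-2\|y(t)\|+1\ge0.$$
We have $\mathbb E\|y\|_2^2=\frac12\mathbb E\|u(t)-u(t')\|_2^2\le1$, where $t$ and $t'$ are independent. So (11) gives $\mathbb Eg\le12r$. The set $E=\{g\ge1/100\}$ therefore has probability at most $1200r$.

If $\|y\|=\|y\|_2/\sqrt2$, then $g\ge1/2$. Hence for $t\notin E$ we have $\|y(t)\|=\|y(t)\|_\infty$, and $g(t)$ is the squared $\ell_2$-distance from $y(t)$ to the set $\{\pm e_k:k\ge1\}$. Consequently, for $t,t'\notin E$, the distance $\|u(t)-u(t')\|$ is less than $1/5$ or greater than $4/5$.

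For each $t\le\ell/2$ there is a first time $\psi(t)\in(t,\ell]$ with $\|u(\psi(t))-u(t)\|=1/3$. Otherwise $u([\ell/2,\ell])$ would have diameter at most $2/3$. That would give $M\le\mathbb E\|u(t)-u(t')\|\le11/12$, contrary to (11).

Since $u$ is a nonexpansive curve, $\psi(t)-t$ is nondecreasing. So $\psi$ has a $1$-Lipschitz inverse, and the measure of $\psi^{-1}(E)$ does not exceed that of $E$. But $[0,\ell/2]\subset E\cup\psi^{-1}(E)$, because the distance $1/3$ is excluded outside $E$. Thus $1/2\le2400r$, as required.

The last example shows that convexity of the domain does not by itself restore (2), even in a space isomorphic to a Hilbert space.

**Example 4.7.** Let $X$ consist of the sequences $x=c\mathbf 1+y$, where $\mathbf 1=(1,1,\dots)$, $c\in\mathbb R$ and $y\in\ell_2$. The norm
$$\|x\|=\max\Big\{\|x\|_\infty,\ \tfrac14\big(c^2+\|y\|_2^2\big)^{1/2}\Big\}$$
is equivalent to a Hilbert norm. Put $b(x)=\sup_{i\ne j}\min\{x_i,x_j\}$ and
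$$Sx=\Big(1-\sup_kx_k,\ \max\{x_1,b(x)\},\ \max\{x_2,b(x)\},\ \dots\Big).$$
At most one coordinate of $x$ exceeds $b(x)$. So $S$ maps $X$ into $X$, and $z=Sx-Sx'$ is constant outside at most three coordinates. Writing $z=c\mathbf 1+y$, we get $c^2+\|y\|_2^2\le13\|z\|_\infty^2$. Since each coordinate of $S$ is $1$-Lipschitz for $\|\cdot\|_\infty$,
$$\|Sx-Sx'\|=\|Sx-Sx'\|_\infty\le\|x-x'\|.$$
Thus $S$ is nonexpansive on the whole space. We have $S^j0=e_j$ for $j\ge1$, so $S_n0\to0$ in norm, although $\|S0\|=1$.

**Conclusion.** In spaces with uniform normal structure, the distance from a point to one integral mean controls its displacement over the whole averaging interval. For arbitrary domains, the condition $\nu(X)<1$ is also necessary, in the sense of Theorem 3.2. The counterexamples in that theorem have nonconvex domains. We have not determined the spaces in which the estimates hold for all convex domains, nor those for which (1) holds in $X$ itself or in $X^2$.

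## References

[1] D. Amir, *On Jung's constant and related constants in normed linear spaces*, Pacific J. Math. **118** (1985), 1–15.

[2] R. E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math. **38** (1981), 304–314.

[3] Z. Ditzian and K. G. Ivanov, *Strong converse inequalities*, J. Anal. Math. **61** (1993), 61–111.

[4] A. Freund and U. Kohlenbach, *R. E. Bruck, proof mining and a rate of asymptotic regularity for ergodic averages in Banach spaces*, arXiv:2204.04100.

[5] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, (1990).

[6] L. A. Karlovitz, *Existence of fixed points of nonexpansive mappings in a space without normal structure*, Pacific J. Math. **66** (1976), 153–159.

[7] W. A. Kirk, *On successive approximations for nonexpansive mappings in Banach spaces*, Glasgow Math. J. **12** (1971), 6–9.

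[8] U. Kohlenbach and A. Koutsoukou-Argyraki, *Effective asymptotic regularity for one-parameter nonexpansive semigroups*, J. Math. Anal. Appl. **433** (2016), 1883–1903.

[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, (1991).

[10] T.-C. Lim, *A fixed point theorem for families of nonexpansive mappings*, Pacific J. Math. **53** (1974), 487–493.

[11] S. Prus, *Some estimates for the normal structure coefficient in Banach spaces*, Rend. Circ. Mat. Palermo **40** (1991), 128–135.

[12] T. Shimizu and W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl. **211** (1997), 71–83.

[13] N. Shioji and W. Takahashi, *Strong convergence theorems for continuous semigroups in Banach spaces*, Math. Japon. **50** (1999), 57–66.

[14] T. Suzuki, *Some remarks on the set of common fixed points of one-parameter semigroups of nonexpansive mappings in Banach spaces with the Opial property*, Nonlinear Anal. **58** (2004), 441–458.

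[15] T. Suzuki, *An example for a one-parameter nonexpansive semigroup*, Abstr. Appl. Anal. **2005** (2005), 173–183.

[16] T. Suzuki, *Characterizations of common fixed points of one-parameter nonexpansive semigroups, and convergence theorems to common fixed points*, J. Math. Anal. Appl. **324** (2006), 1006–1019.

[17] T. Suzuki and W. Takahashi, *Strong convergence of Mann's type sequences for one-parameter nonexpansive semigroups in general Banach spaces*, J. Nonlinear Convex Anal. **5** (2004), 209–216.

[18] W. Takahashi and Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl. **104** (1984), 546–553.

[19] L. Q. Thuy and L. D. Muu, *A hybrid method for a system involving equilibrium problems, variational inequalities and nonexpansive semigroup*, Korean J. Math. **23** (2015), 457–478.
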